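\documentclass{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\title{A short proof of consensus for averager-copier-voter models on ergodic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A short proof is given of Xue and Roy's theorem that a network of averagers,
copiers and voters reaches mean-square consensus if its network matrix is
ergodic. The proof rests on one entrywise inequality for the second moments of
the opinions, and makes no distinction among the agent types. The same
inequality is then used to obtain an explicit exponential bound on the
mean-square disagreement in an ergodic network.
\end{abstract}

\section{Introduction}

Agreement in a network can arise from deterministic averaging of real-valued
opinions \cite{degroot}, or from random imitation of binary ones \cite{holley}.
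The two mechanisms are traditionally studied with different tools: powers of a
stochastic matrix for the first, and coalescing random walks for the second.

Xue and Roy \cite{xueroy} combined these mechanisms in a model with three types
of agents, called averagers, copiers and voters. Their main theorem states that
any mixture of the types reaches mean-square consensus on an ergodic network.
For $n$ agents, their proof sets up an exact recursion for $n^2+n$ moments, and
determines the recurrent classes and periodicity of a graph associated with this
recursion. The graph depends on the agents' types. Networks with and without
voters are handled separately, and the graph analysis is written out only for
the latter.

In this note, the exact recursion is replaced by an inequality. Random updating
only adds variances to the second moments that averaging would produce, and the
proof needs to know only that these variances are nonnegative. Consensus on an
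ergodic network then follows in a few lines, with no auxiliary graph and no case
distinction (Section~\ref{sec:main}). The one outside result used is the
convergence of the powers of the $n\times n$ network matrix. An explicit rate
and almost-sure convergence are derived afterward (Section~\ref{sec:time}); the
proof of the main theorem does not depend on them.

Several earlier studies are closely related. Bounded solutions of an averaging
inequality ${\bf z}[k+1]\le W{\bf z}[k]$, with $W$ stochastic and ergodic, are
known to reach consensus, see \cite{pc} and \cite[Theorem~2]{pcc}. The limiting
step below is an instance of this principle, and is proved directly. The
contribution here is to observe that the hybrid model's second moments obey such
an inequality, with the sign reversed. For a different model with random binary
actions, a martingale argument was proposed in \cite{leshem}; it was criticized
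in \cite{adl}, where a longer proof was given. Networks of copiers alone are
analyzed in \cite{parasnis}. Variants of the hybrid model with moving or
non-rational agents appear in \cite{shang1,shang2}, which are cited on the basis
of \cite{xueroy} and were not consulted.

\section{Averager-Copier-Voter Model: Formulation}

The model is the {\bf hybrid multi-agent network} (HMAN) of \cite{xueroy}.
Agents $1,\ldots,n$ hold opinions ${\bf x}[k]=(x_1[k],\ldots,x_n[k])^T$ at times
$k=0,1,\ldots$, starting from any ${\bf x}[0]\in[0,1]^n$. A row-stochastic
{\em network matrix} $G=[g_{ij}]$ is fixed. Given the history ${\cal F}_k$ of
the opinions up to time $k$, the agents update independently, each by the rule
for its type:

1) An {\em averager} $i$ sets $x_i[k+1]=\sum_j g_{ij}x_j[k]$.

2) A {\em copier} $i$ draws an index $j$ with probability $g_{ij}$, and sets
$x_i[k+1]=x_j[k]$.

3) A {\em voter} $i$ sets $x_i[k+1]=1$ with probability $\sum_j g_{ij}x_j[k]$,
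and $x_i[k+1]=0$ otherwise.

Any of the types may be absent. All three rules keep the opinions in $[0,1]$,
and all three have the same conditional mean:
\begin{equation}
E({\bf x}[k+1]\mid{\cal F}_k)=G{\bf x}[k].
\label{eq:mean}
\end{equation}

The matrix $G$ is {\em ergodic} if the digraph of its positive entries is
strongly connected and aperiodic. In that case some power of $G$ has only
positive entries, and the convergence theorem for finite Markov chains gives
\begin{equation}
\lim_{t\to\infty}G^t={\bf 1}\pi^T,
\label{eq:power}
\end{equation}
where ${\bf 1}$ is the all-ones vector and $\pi$ is a probability vector with
positive entries satisfying $\pi^TG=\pi^T$ \cite[Chs.~1 and~4]{levin}.

Inequalities between vectors or matrices are always meant {\em entrywise}. They
are therefore preserved under multiplication by $G$ or $G^T$.

\section{Second-Moment Analysis and Proof of Consensus}
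\label{sec:main}

The notion of consensus is that of \cite{xueroy}.

\begin{definition}
An HMAN reaches mean-square consensus if $E((x_i[k]-x_j[k])^2)\to0$ as
$k\to\infty$, for all agents $i$ and $j$.
\end{definition}

Let $S[k]=E({\bf x}[k]{\bf x}[k]^T)$ be the matrix of second moments. Given
${\cal F}_k$, the covariance of $x_i[k+1]$ and $x_j[k+1]$ is zero for $i\ne j$,
by independence, and is a variance for $i=j$. It is thus nonnegative, and so by
(\ref{eq:mean}),
\[
E({\bf x}[k+1]{\bf x}[k+1]^T\mid{\cal F}_k)\ge(G{\bf x}[k])(G{\bf x}[k])^T.
\]
Taking expectations yields
\begin{equation}
S[k+1]\ge G\,S[k]\,G^T.
\label{eq:key}
\end{equation}
This inequality and the boundedness of the opinions suffice for the main
theorem.

\begin{theorem}[Xue and Roy \cite{xueroy}]
Every HMAN with an ergodic network matrix reaches mean-square consensus.
\label{th:main}
\end{theorem}

\begin{IEEEproof}
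Let $d=\sup_k\pi^TS[k]\pi$, which is at most $1$. We show that every entry of
$S[t]$ tends to $d$. For fixed $k$, iterating (\ref{eq:key}) and using
(\ref{eq:power}) gives
\[
S[k+t]\ge G^tS[k](G^t)^T
\xrightarrow[t\to\infty]{}(\pi^TS[k]\pi)\,{\bf 1}{\bf 1}^T.
\]
Since $k$ is arbitrary, $\liminf_{t}S_{ij}[t]\ge d$ for all $i,j$. On the other
hand, by the definition of $d$,
\[
\sum_{i,j}\pi_i\pi_j\,(S_{ij}[t]-d)\le0\quad\text{for all }t.
\]
Each term of this finite sum has lower limit at least $0$. Each term is also at
most minus the sum of the others, so its upper limit is at most $0$. As
$\pi_i\pi_j>0$, it follows that $S_{ij}[t]\to d$. Hence
\[
E((x_i[t]-x_j[t])^2)=S_{ii}[t]-2S_{ij}[t]+S_{jj}[t]
\]
tends to $d-2d+d=0$.
\end{IEEEproof}

The scope of the argument is described in two remarks.

\noindent{\em Remark 1:} The proof applies to any process in $[0,1]^n$ that
satisfies (\ref{eq:mean}) with $G$ ergodic, and whose updates have nonnegative
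conditional covariances. For instance, agents may change type over time. The
random-actions model of \cite{leshem,adl} is another example. There,
${\bf x}[k+1]=(1-\alpha){\bf x}[k]+\alpha W{\bf a}[k]$, where $0<\alpha<1$, $W$
is stochastic and irreducible, and the $a_i[k]$ are conditionally independent
Bernoulli variables with means $x_i[k]$. The matrix $G=(1-\alpha)I+\alpha W$ is
ergodic, and the conditional covariance matrix
$\alpha^2W\,{\rm diag}\big(x_i[k](1-x_i[k])\big)W^T$ has nonnegative entries.
Mean-square consensus for that model is thus recovered by the same proof.

\noindent{\em Remark 2:} The condition on the covariances cannot simply be
dropped. Suppose that two agents exchange opinions whenever a fair coin shows
heads, and otherwise keep them. Then (\ref{eq:mean}) holds with all
$g_{ij}=1/2$, yet $|x_1[k]-x_2[k]|$ never changes.

\section{An Upper Bound on the Consensus Time}
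\label{sec:time}

It is remarked in \cite{xueroy} that consensus on an ergodic network is reached
exponentially fast and almost surely, and that a single voter forces the limit
to be binary. These conclusions can also be obtained from (\ref{eq:key}), with
explicit constants. The argument is a version of the classical common-ancestor
estimate for voter models \cite{holley} and in population genetics
\cite{malecot}. When voters are present, the quantity $H_{ij}$ below is the
analogue of expected heterozygosity.

Let $Z$ be the set of voters if there is at least one, and the set of all agents
otherwise. For an integer $r\ge1$, define
\[
\delta_r=\min_{i,j}\sum_{z\in Z}[G^r]_{iz}[G^r]_{jz}.
\]
Notice that $\delta_r>0$ whenever $G^r$ has only positive entries.

\begin{theorem}
For any HMAN, all agents $i,j$, and all integers $k,r\ge1$,
\[
E((x_i[k]-x_j[k])^2)\le(1-\delta_r)^{\lfloor(k-1)/r\rfloor},
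\]
where $0^0=1$. In particular, the left side decays exponentially in $k$ if $G$
is ergodic.
\label{th:rate}
\end{theorem}

\begin{IEEEproof}
Put $p=1$ if there is a voter and $p=2$ otherwise, and let
$u_i[k]=E(x_i[k]^p)$. Then ${\bf u}[k+1]\le G{\bf u}[k]$. Indeed, for $p=1$ this
follows from (\ref{eq:mean}). For $p=2$, it holds with equality for copiers, and
by convexity of the square for averagers. Define
\[
H[k]={\bf u}[k]{\bf 1}^T+{\bf 1}{\bf u}[k]^T-2S[k].
\]
By (\ref{eq:key}) and $G{\bf 1}={\bf 1}$, we have $H[k+1]\le GH[k]G^T$, and hence
\begin{equation}
H_{ij}[k+r]\le\sum_{l,m}[G^r]_{il}[G^r]_{jm}H_{lm}[k].
\label{eq:H}
\end{equation}
For $a,b\in[0,1]$,
\[
(a-b)^2\le a^p+b^p-2ab\le a(1-b)+b(1-a)\le1,
\]
so $E((x_i[k]-x_j[k])^2)\le H_{ij}[k]\le1$. Moreover,
$H_{zz}[k]=2E(x_z[k]^p-x_z[k]^2)=0$ for $z\in Z$ and $k\ge1$, since either $p=2$
or $x_z[k]$ is binary.

For $k\ge1$, the right side of (\ref{eq:H}) is therefore a weighted average of
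the entries of $H[k]$, in which zero entries carry weight at least $\delta_r$.
Thus
\[
\max_{i,j}H_{ij}[k+r]\le(1-\delta_r)\max_{i,j}H_{ij}[k].
\]
Iterating from the times $1,\ldots,r$ gives the bound.
\end{IEEEproof}

Theorem~\ref{th:rate} provides a second proof of Theorem~\ref{th:main}, in which
even (\ref{eq:power}) is not used. It also shows that, if $\delta_r>0$, every
mean-square disagreement is at most $\epsilon\in(0,1)$ once
\[
k\ge1+r\left\lceil\delta_r^{-1}\ln(1/\epsilon)\right\rceil.
\]
As an example, let $G$ be ergodic and symmetric, and let there be $m_v\ge1$
voters. Then $\pi$ is uniform, so $r$ can be chosen to make all entries of $G^r$
at least $1/(2n)$. For this choice, $\delta_r^{-1}\le4n^2/m_v$. The same ratio
$n^2/m_v$ appears in the spectral lower bound obtained in \cite{xueroy} for
symmetric networks of voters and averagers.

Finally, consider the sample paths when $G$ is ergodic. By
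Theorem~\ref{th:rate}, the series $\sum_k(x_i[k]-x_j[k])^2$ has finite
expectation, so $x_i[k]-x_j[k]\to0$ almost surely. As in \cite{leshem},
(\ref{eq:mean}) makes $\pi^T{\bf x}[k]$ a bounded martingale. By the martingale
convergence theorem, it converges almost surely to a random variable $\xi$ with
mean $\pi^T{\bf x}[0]$. Since
\[
x_i[k]-\pi^T{\bf x}[k]=\sum_j\pi_j(x_i[k]-x_j[k]),
\]
every opinion converges almost surely to $\xi$. If the network contains a voter,
then $\xi$ is a limit of binary values. In that case the agents agree in the
limit on $1$ with probability $\pi^T{\bf x}[0]$, and on $0$ otherwise.

\end{document}
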